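\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathsf T}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\proc}[1]{\textnormal{\textsc{#1}}}
\newcommand{\stitle}[1]{\vspace{1ex}\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Personalized PageRank with hidden edge weights\\ in doubly logarithmic rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

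\begin{abstract}
We study Personalized PageRank (PPR) on an undirected graph whose edges are known but whose weights are hidden. The weights lie in $[1/\lambda,\lambda]$ for a fixed $\lambda>1$ and are revealed by batches of queries. We ask how many batches, or rounds, are needed to meet the $\eps$-error guarantee of Andersen, Chung, and Lang with $\Ot(1/\eps)$ queries. In the worst case over the graph and the teleportation parameter $\alpha$, the answer is $\Theta(\log\log(1/\eps))$. Our randomized algorithm alternates a diffusion in the unweighted graph with a linear solve that uses the true weights. With the recent algorithm of Li, Xu, Yang, and Zhou as a subroutine, and with their idealized SDDM solves, it takes $\eps^{-1-o(1)}$ expected time for every $\alpha$. We also bound the tradeoff between rounds and queries from both sides. In a single round, $O(\eps^{-\lambda})$ queries suffice and $\Omega(\eps^{-0.98\lambda})$ are necessary.
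\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Personalized PageRank (PPR) is a standard measure of proximity in local clustering, ranking and graph learning. The PPR vector of a seed $s$ is the distribution of the endpoint of a random walk from $s$ that stops with probability $\alpha$ before each step. On unweighted undirected graphs, the Push algorithm of Andersen, Chung, and Lang (ACL)~\cite{ACL06} approximates it to degree-normalized error $\eps$ in $O(1/(\alpha\eps))$ time. The dependence on $\alpha$ was recently reduced by Wei and Yang~\cite{WY26}, Cui, Wei, and Yang~\cite{CWY26}, and Zhou~\cite{Zho26}. Li, Xu, Yang, and Zhou~\cite{LXYZ26} removed it altogether, reaching $\eps^{-1-o(1)}$ expected time with idealized SDDM solves.

The algorithms of \cite{WY26,CWY26,LXYZ26} alternate two steps. A discovery step extends the explored region, and a linear solve moves residual mass to its boundary, where the next discovery begins. Cui, Wei, and Yang bound the number of alternations by $\Ot(\min\{\alpha^{-1/2},\eps^{-1}\})$, and the recursion of \cite{LXYZ26} makes most alternations cheap. If the graph itself is unknown, a long chain of dependent steps is unavoidable: on a path, an adjacency list reveals only one new vertex.

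Often, however, the edges are available and it is their weights that are expensive. A weight may come from a measurement or a learned model, or it may have changed since the last snapshot. Such evaluations are best requested in a few large batches. By \cite{LXYZ26}, a whole diffusion in the \emph{unweighted} graph now costs little more than $1/\eps$, so it can serve as a discovery step for the weighted graph. Of course, it explores the wrong region. This suggests a question: \textit{if discovery uses the wrong weights, how many times must it be corrected by a solve with the true ones?}

It is not clear that the answer can be independent of $\alpha$. Changing the weights by a factor $\lambda$ can change the probability of a trajectory of length $1/\alpha$ by a factor exponential in $1/\alpha$, and classical perturbation bounds for PageRank also degrade as $\alpha\to0$~\cite{NZJ01}. We show that the answer is nevertheless doubly logarithmic in $1/\eps$. Table~\ref{tab} summarizes the bounds.

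\begin{table}[h]
\centering
\caption{Rounds and queries for the ACL guarantee. The first row counts active-set expansions and adjacency queries in an unknown unweighted graph. The other rows count weight queries in a known graph, for fixed $\lambda>1$. The constants $\beta,\rho\in(0,1)$ are defined in \eqref{eq:constants}.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
Method & Rounds & Queries\\
\midrule
\cite{CWY26} & $\Ot(\min\{\alpha^{-1/2},\eps^{-1}\})$ & $O(\eps^{-1})$\\
\midrule
\textbf{This work} & $1$ & $O(\eps^{-\lambda})$\\
\textbf{Lower bound} & $1$ & $\Omega(\eps^{-0.98\lambda})$\\
\textbf{This work} & fixed $R$ & $\Ot(\eps^{-1/(1-\beta^{R/2})})$\\
\textbf{Lower bound} & fixed $R$ & $\eps^{-1/(1-\rho^{R})+o(1)}$\\
\textbf{This work (optimal rounds)} & $\Theta(\log\log(1/\eps))$ & $\Ot(\eps^{-1})$\\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}[PPR with hidden weights]\label{def:model}
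An algorithm is given $s,\alpha,\eps,\lambda$ and adjacency-list access to an undirected graph $G=(V,E)$. There are hidden edge weights $w\in[1/\lambda,\lambda]^E$. In one \emph{round}, the algorithm names a set of edges and then learns their weights, at a cost of one \emph{query} per edge. Its output $\widehat\pi$ must satisfy the ACL $\eps$-error guarantee
\[
 |\widehat\pi(v)-\pi^w_s(v)|\le\eps d^w_v\qquad\text{for all }v\in V,
\]
where $\pi_s^w$ is the PPR vector of the weighted graph and $d^w_v$ is the weighted degree.
\end{definition}

Throughout, $\lambda>1$ is fixed and $\eps$ is below a constant depending on $\lambda$. Implicit constants may depend on $\lambda$, but not on $G$ or $\alpha$. Let $h\in(0,1)$ be the binary entropy, in bits, of $1/(\lambda+1)$, and put
\begin{equation}\label{eq:constants}
 \beta=\frac{\lambda-1}{\lambda+1},\qquad
 \gamma_R=\frac1{1-\beta^{R/2}},\qquad \rho=1-h.
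\end{equation}
Since $\beta\le e^{-2/\lambda}$, we have $\gamma_R\le1/(1-e^{-R/\lambda})\le1+\lambda/R$.

\begin{theorem}[Main result]\label{thm:main}
For every integer $1\le R\le\log(1/\eps)$, there is a randomized algorithm that uses at most $R$ rounds and $\Ot(\eps^{-\gamma_R})$ queries, and meets the ACL $\eps$-error guarantee with probability at least $1-\eps$. It performs at most $R$ linear solves involving the hidden weights. Under the SDDM convention of Section~\ref{sec:prelim}, its expected running time is $\eps^{-\gamma_R-o(1)}$.
\end{theorem}

So the query exponent tends to $1$ geometrically in $R$. No algorithm converges faster than geometrically, even if it knows all of $G$ and has unlimited time.

\begin{theorem}[Lower bounds]\label{thm:lower}
Suppose that an algorithm uses at most $R$ rounds and $Q\ge1$ queries, and meets the guarantee with probability at least $2/3$ for all $G,s,\alpha,w$. Then
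\begin{enumerate}
\item $Q\ge\eps^{-1/(1-\rho^R)}\exp\bigl(-O(\sqrt{\log(1/\eps)})\bigr)$;
\item $Q=\Omega(\eps^{-0.98\lambda/R})$.
\end{enumerate}
The implicit constants do not depend on $R$. The hard graphs are complete binary trees, with $\alpha=\Theta(1/\log(1/\eps))$ in (1) and $\alpha=\Theta(1)$ in (2).
\end{theorem}

\begin{corollary}\label{cor:loglog}
For fixed $\lambda>1$, the worst-case number of rounds needed to meet the guarantee with $\Ot(1/\eps)$ queries is $\Theta(\log\log(1/\eps))$. The lower bound remains valid if $\eps^{-1}\exp(\log^{0.99}(1/\eps))$ queries are allowed.
\end{corollary}

Indeed, $R=\lceil\lambda\log\log(1/\eps)\rceil$ gives $\gamma_R=1+O(1/\log(1/\eps))$ in Theorem~\ref{thm:main}. Conversely, under the larger query budget, Theorem~\ref{thm:lower}(1) forces $\rho^R=O(\log^{-0.01}(1/\eps))$. The dependence on $\lambda$ is not completely determined: for large $\lambda$, the coefficient of $\log\log(1/\eps)$ is $\lambda$ in our upper bound and of order $\lambda/\log\lambda$ in our lower bound.

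Querying uncertain edge data has been studied for shortest paths~\cite{FMOOP07}, and rounds of parallel queries for sorting and selection~\cite{EHL23}. Those works compare an algorithm with the best query set for the instance. We know of no earlier study of rounds of weight queries for PageRank.

\subsection{Overview of our method}

We keep the alternation of discovery and solving from \cite{WY26,CWY26,LXYZ26}. A round diffuses the current residual in the unweighted graph, queries a region of volume at most $N$ around it, and solves on that region with the true weights. The weighted and unweighted matrices are spectrally similar. By itself this suggests a constant-factor gain per round, and hence $\log(1/\eps)$ rounds. Two further ingredients make the convergence much faster.

The first is an inequality for nonnegative vectors (Lemma~\ref{lem:angle}). If two of them are nearly orthogonal in the inner product given by the unweighted PPR kernel, then they remain so under the true weights, up to a power $1/\lambda$. Consequently, if the queried region exceeds the \emph{effective volume} of the residual by some factor, the energy of the residual drops by a power of that factor.

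The second is a trimming step. Residual that is already harmless can have a large effective volume, and can use up the queries that the rest needs. We identify a harmless part using only the unweighted graph, and discard it. What remains can have effective volume near $1/\eps$ only if its energy is near $\eps$. On a logarithmic scale, the energy then approaches this critical value geometrically and leaves it geometrically. Each of the two stages takes $O(\log\log(1/\eps))$ rounds.

Section~\ref{sec:one} gives the simpler one-round algorithm, which needs only the first ingredient. Sections~\ref{sec:many} and~\ref{sec:proofs} prove Theorem~\ref{thm:main}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\stitle{AI Declaration.} This paper was written by an AI model. Its proofs have not been independently checked.

\section{Preliminaries}\label{sec:prelim}

We assume that $G$ is finite, simple and connected, with at least one edge. The symbols $d_v$, $\mathbf d$ and $\vol(S)=\sum_{v\in S}d_v$ always refer to unweighted degrees. Logarithms are natural unless a base is shown, and $\Ot$ hides powers of $\log(1/\eps)$. Let $A_w$ and $D_w$ be the weighted adjacency and degree matrices. For $\alpha\in(0,1)$, define
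\[
 M_w=D_w-(1-\alpha)A_w,\qquad K_w=\alpha M_w^{-1},\qquad \norm{\mu}_w^2=\mu^\T K_w\mu .
\]
Then $\pi_s^w=D_wK_w\mathbf e_s$, so our task is to approximate $K_w\mathbf e_s$ entrywise within $\eps$. We write $K$ for the kernel with all weights equal to $1$. An inequality between a vector and a scalar is meant entrywise.

\begin{lemma}[Basic properties]\label{lem:basic}
Let $\mu\ge0$, $\eta>0$ and $\theta\ge0$.
\begin{enumerate}
\item The entries of $K_w$ lie in $(0,\lambda]$, those of $K$ lie in $(0,1]$, and $\lambda^{-1}K\preceq K_w\preceq\lambda K$.
\item $\vol\{v:(K\mu)_v\ge\eta\}\le\norm\mu_1/\eta$.
\item (Maximum principle.) If $K_w\mu\le\theta$ on $\supp\mu$, then $K_w\mu\le\theta$ on $V$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $M_w$ is an irreducible SDDM matrix (symmetric, positive definite and diagonally dominant, with nonpositive off-diagonal entries), so its inverse is entrywise positive. From $M_w\one=\alpha\mathbf d^w$ we get $K_w\mathbf d^w=\one$. This gives the entrywise bounds. It also gives $\mathbf d^\T K\mu=\norm\mu_1$, which proves (2). The spectral bounds follow from
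\begin{equation}\label{eq:form}
 f^\T M_wg=(1-\alpha)\sum_{uv\in E}w_{uv}(f_u-f_v)(g_u-g_v)+\alpha\sum_vd^w_vf_vg_v .
\end{equation}
Outside $\supp\mu$, the value of $K_w\mu$ is $1-\alpha$ times a weighted average of its neighboring values. A positive maximum cannot occur there, which proves (3).
\end{proof}

For $H\subseteq V$ and $\mu\ge0$, the operation $\proc{Solve}_w(H,\mu)$ returns the pair $(x,r)$ given by
\[
 x_H=\alpha\,\bigl((M_w)_{HH}\bigr)^{-1}\mu_H,\qquad x_{V\setminus H}=0,\qquad r=\mu-\alpha^{-1}M_wx .
\]
It needs only the weights of the edges incident to $H$. There are at most $\vol(H)$ such edges.

\begin{lemma}[Solving on a region]\label{lem:solve}
We have $x\ge0$, $r\ge0$, $r_H=0$, $\norm r_1\le\norm\mu_1$ and $K_w\mu=x+K_wr$. If $K_w\mu\le\eta$ outside $H$, where $\eta>0$, then $0\le K_w\mu-x\le\eta$ on $V$.
\end{lemma}
\begin{proof}
A principal submatrix of $M_w$ has a nonnegative inverse, so $x\ge0$. By definition $r_H=0$, and $r=\mu+\alpha^{-1}(1-\alpha)A_wx\ge0$ outside $H$. Multiplying the definition of $r$ by $K_w$ gives the identity. Summing it over $V$ gives $\norm r_1=\norm\mu_1-(\mathbf d^w)^\T x$. Finally, $K_wr=K_w\mu\le\eta$ on $\supp r$, and the maximum principle applies.
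\end{proof}

For running times we adopt the convention of \cite{LXYZ26}: an SDDM solve on $H$ is exact and is charged $\Ot(\vol(H))$ work. We apply it to weighted and unweighted solves alike.

\begin{lemma}[{\cite[Theorem~1.2]{LXYZ26}}]\label{lem:lxyz}
Under this convention, given a seed $u$ in an unweighted undirected graph and $0<a\le1$, one can compute $\widehat\pi$ with $|\widehat\pi(v)-\pi_u(v)|\le ad_v$ for all $v$ in $O(a^{-1-o(1)})$ expected time, independently of $\alpha$.
\end{lemma}

Let $\proc{Heavy}(u,a)$ run this algorithm with accuracy $a/3$ and return $\{v:\widehat\pi(v)\ge2ad_v/3\}$. This set contains every $v$ with $K(u,v)\ge a$. All its members have $K(u,v)\ge a/3$, so its volume is at most $3/a$. Lemma~\ref{lem:lxyz} and the convention affect only running times. Our round and query bounds hold equally with Push~\cite{ACL06} and Gaussian elimination.

\section{The \texorpdfstring{$O(\eps^{-\lambda})$}{simple} one-round algorithm}\label{sec:one}

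With one round, the queried region must be chosen before any weight is seen. It therefore has to serve all admissible weights at once.

\begin{theorem}[One round]\label{thm:one}
One round of $O(\eps^{-\lambda})$ queries suffices to meet the ACL $\eps$-error guarantee with certainty. Under the SDDM convention, the expected running time is $\eps^{-\lambda-o(1)}$.
\end{theorem}

\subsection{Comparing two weightings}

Put $B=\lambda e^{2\lambda-2}$.

\begin{lemma}[Angle inequality]\label{lem:angle}
For all nonzero $\mu,\nu\ge0$,
\[
 \left(\frac{\mu^\T K_w\nu}{\norm\mu_w\norm\nu_w}\right)^{\lambda}
 \le B\,\frac{\mu^\T K\nu}{\norm\mu_w\norm\nu_w}.
\]
\end{lemma}

Symmetry of the weights is essential. If the two directions of an edge could be reweighted separately, the walk on a path could be given a drift, and no such bound could hold uniformly in $\alpha$.

The lemma is a tool, and we claim no priority for it. It is a network analogue of the H\"older distortion of quasiconformal maps~\cite{Mor56}. Its proof tests the equations against the logarithm of a ratio of two positive solutions, a device from Agmon's theory of exponential decay~\cite{Agm82,DFP14}.

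\subsection{The complete algorithm}

We explore the unweighted graph to accuracy about $\eps^\lambda$ and solve once.

\begin{algorithm}[H]
\caption{One-round PageRank computation}\label{alg:one}
\small
$\eta\leftarrow\eps^\lambda/(B\lambda^{\lambda-1})$; $H\leftarrow\proc{Heavy}(s,\eta)$\;
Query all edges incident to $H$\;
$(x,r)\leftarrow\proc{Solve}_w(H,\mathbf e_s)$; \Return $D_wx$\;
\end{algorithm}

\subsection{Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
For $t\in[0,1]$, give each edge $e$ the weight $w_e^t$, and call the resulting matrix $M(t)$. Write \eqref{eq:form} as
\[
 f^\T M(t)g=\sum_{uv\in E}c_{uv}(f_u-f_v)(g_u-g_v)+\sum_v\kappa_vf_vg_v .
\]
Every $c_{uv}$ and $\kappa_v$ is positive, and its logarithmic derivative in $t$ is at most $\log\lambda$ in absolute value. Define the positive vectors $f=M(t)^{-1}\mu$ and $g=M(t)^{-1}\nu$, and put
\[
 \Gamma=\mu^\T g=\nu^\T f,\qquad
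 \Delta=\log\frac{\sqrt{(\mu^\T f)(\nu^\T g)}}{\Gamma}\ge0 .
\]
We claim that
\begin{equation}\label{eq:absolute}
 \sum_{uv\in E}c_{uv}\,|(f_u-f_v)(g_u-g_v)|+\sum_v\kappa_vf_vg_v\le\Gamma(1+\Delta).
\end{equation}

Fix an edge $uv$. Put $P=(f_u-f_v)(g_u-g_v)$, $X=f_ug_v$ and $Y=f_vg_u$. The AM--GM inequality gives $f_ug_u+f_vg_v\ge2\sqrt{XY}$. Together with the elementary inequality $4(\sqrt X-\sqrt Y)^2\le(X-Y)\log(X/Y)$, this yields
\[
 -P\le(\sqrt X-\sqrt Y)^2\le\tfrac14(X-Y)\log(X/Y).
\]
The right side is nonnegative. Hence, with $\psi=\log(f/g)$,
\[
 |P|\le P+\tfrac12(f_ug_v-f_vg_u)(\psi_u-\psi_v).
\]
Multiply by $c_{uv}$ and sum over edges. The terms $c_{uv}P$ and $\kappa_vf_vg_v$ add up to $f^\T M(t)g=\Gamma$. For the other terms, we have
\[
 \sum_{v\sim u}c_{uv}(f_ug_v-f_vg_u)=g_u(M(t)f)_u-f_u(M(t)g)_u=g_u\mu_u-f_u\nu_u .
\]
Therefore
\begin{align*}
 \sum_{uv\in E}c_{uv}(f_ug_v-f_vg_u)(\psi_u-\psi_v)
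 &=\sum_u\mu_ug_u\log\frac{f_u}{g_u}+\sum_u\nu_uf_u\log\frac{g_u}{f_u}\\
 &\le\Gamma\log\frac{\mu^\T f}{\Gamma}+\Gamma\log\frac{\nu^\T g}{\Gamma}=2\Gamma\Delta,
\end{align*}
by Jensen's inequality for the probability vectors $(\mu_ug_u/\Gamma)_u$ and $(\nu_uf_u/\Gamma)_u$. This proves \eqref{eq:absolute}.

Now $\Gamma'=-f^\T M'(t)g$, so \eqref{eq:absolute} gives $|(\log\Gamma)'|\le(1+\Delta)\log\lambda$. The case of two equal vectors, where $\Delta=0$, shows that $\log(\mu^\T f)$ and $\log(\nu^\T g)$ have derivatives at most $\log\lambda$ in absolute value. Thus $|\Delta'|\le(2+\Delta)\log\lambda$, and integration gives
\[
 2+\Delta(0)\le\lambda\,(2+\Delta(1)).
\]
Equivalently, $e^{-\lambda\Delta(1)}\le e^{2\lambda-2}e^{-\Delta(0)}$. The left side is the left side of the lemma. Since $K_w\preceq\lambda K$, we also have $e^{-\Delta(0)}\le\lambda\,\mu^\T K\nu/(\norm\mu_w\norm\nu_w)$.
\end{proof}

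\begin{proof}[Proof of Theorem~\ref{thm:one}]
Apply Lemma~\ref{lem:angle} to $\mathbf e_s$ and $\mathbf e_v$. Since $\norm{\mathbf e_s}_w\norm{\mathbf e_v}_w\le\lambda$, it gives $K_w(s,v)^\lambda\le B\lambda^{\lambda-1}K(s,v)$. Every $v\notin H$ has $K(s,v)<\eta$, and hence $K_w(s,v)<\eps$. Lemma~\ref{lem:solve} gives the guarantee. The query and time bounds follow from $\vol(H)\le3/\eta$ and Lemma~\ref{lem:lxyz}.
\end{proof}

\section{Extending the method to several rounds}\label{sec:many}

After a solve, the remaining error is $K_wr$ for a known residual $r\ge0$. We would like to repeat Algorithm~\ref{alg:one} from $r$ with a much smaller region. This needs a discovery step that accepts many seeds, and a way to remove the part of $r$ that no longer matters. We state these two guarantees and derive the main result. Their proofs are in Section~\ref{sec:proofs}.

\subsection{Guarantees for discovery and trimming}

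Neither subroutine queries a weight. Vectors are stored as lists of nonzero entries. In all calls, their supports and the inverse accuracies are bounded by a polynomial in $1/\eps$.

\begin{lemma}[Discovery from many seeds]\label{lem:spread}
Given $\mu\ge0$ and $0<\eta\le1/2$, the procedure $\proc{Spread}(\mu,\eta)$ returns $y$ with $0\le y\le K\mu$. With probability at least $1-\eps^2$, it also satisfies $K\mu-y\le\eta\norm\mu_1$. Its expected running time is $\Ot(|\supp\mu|+\eta^{-1-o(1)})$.
\end{lemma}

\begin{lemma}[Trimming]\label{lem:trim}
Let $J\ge1$ be an integer and $\tau=2^{-J}$. Given $r\ge0$ with $\norm r_1\le1$, the procedure $\proc{Trim}(r)$ returns $\mu$ with $0\le\mu\le r$. With probability at least $1-\eps^2$,
\begin{align*}
 (1)\qquad&K_w(r-\mu)\le15\lambda J^2\tau,\\
 (2)\qquad&\norm\mu_w^2\ge(\tau/\lambda)\norm\mu_1 .
\end{align*}
Its expected running time is $\Ot(|\supp r|+\tau^{-1-o(1)})$.
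\end{lemma}

Part (1) says that the discarded residual causes little error under the true weights. Part (2) says that the retained residual has potential at least $\tau/\lambda$ on average over its own mass.

\subsection{The complete algorithm}

The threshold in each round is proportional to the retained mass. As this mass falls, the same query budget reaches further ahead of it.

\begin{algorithm}[H]
\caption{PageRank computation in $R$ rounds}\label{alg:main}
\small
Let $J$ be the least positive integer with $15(R+1)\lambda J^22^{-J}\le\eps$\;
$\tau\leftarrow2^{-J}$; $N\leftarrow2eB(\lambda^2/\tau)^{\gamma_R}$\;
$z\leftarrow0$; $r_0\leftarrow\mathbf e_s$; $\mu_0\leftarrow\proc{Trim}(r_0)$\;
\For{$i=1,\dots,R$}{
 \lIf{$\mu_{i-1}=0$}{\textbf{break}}
 $y\leftarrow\proc{Spread}(\mu_{i-1},1/N)$; $H_i\leftarrow\{v:y_v\ge\norm{\mu_{i-1}}_1/N\}$\;
 Query all edges incident to $H_i$\;
 $(x_i,r_i)\leftarrow\proc{Solve}_w(H_i,\mu_{i-1})$; $z\leftarrow z+x_i$\;
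 $\mu_i\leftarrow\proc{Trim}(r_i)$\;
}
\Return $D_wz$\;
\end{algorithm}

\subsection{Analysis}

There are at most $2R+1$ randomized calls. With probability at least $1-(2R+1)\eps^2\ge1-\eps$, all of them meet their guarantees. The next two lemmas assume this event. For $\mu_i\ne0$, define the mass, energy and effective volume
\[
 m_i=\norm{\mu_i}_1\le1,\qquad\Phi_i=\norm{\mu_i}_w^2,\qquad Z_i=m_i^2/\Phi_i .
\]

\begin{lemma}[Progress in one round]\label{lem:progress}
If $i\ge1$ and $\mu_i\ne0$, then $(\Phi_i/\Phi_{i-1})^\lambda\le(2B/N)^2Z_{i-1}Z_i$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:solve}, $K_w\mu_i\le K_wr_i\le K_w\mu_{i-1}$. Hence
\[
 \mu_i^\T K_w\mu_{i-1}\ge\Phi_i .
\]
The vector $\mu_i$ is supported outside $H_i$, where $K\mu_{i-1}\le y+m_{i-1}/N\le2m_{i-1}/N$. Hence
\[
 \mu_i^\T K\mu_{i-1}\le2m_im_{i-1}/N .
\]
Lemma~\ref{lem:angle} now gives
\[
 \left(\frac{\Phi_i}{\Phi_{i-1}}\right)^{\lambda/2}
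 \le\frac{2B}{N}\,\frac{m_im_{i-1}}{\sqrt{\Phi_i\Phi_{i-1}}} .
\]
Squaring proves the claim.
\end{proof}

\begin{lemma}[The residual vanishes]\label{lem:vanish}
We have $\mu_i=0$ for some $i\le R$.
\end{lemma}
\begin{proof}
Suppose that $\mu_0,\dots,\mu_R$ are all nonzero. Put
\[
 \sigma=\tau/\lambda,\qquad a_i=\log(\Phi_i/\sigma),\qquad
 L=\log(\lambda^2/\tau),\qquad g=\log\frac{N\sigma}{2B}.
\]
The choice of $N$ gives $g=1+\gamma_RL+\log\sigma>(\gamma_R-1)L>0$.

Lemma~\ref{lem:trim}(2) gives $m_i\le\Phi_i/\sigma$, and also $m_i\le1$. Therefore
\begin{equation}\label{eq:tent}
 Z_i\le\min\{1/\Phi_i,\ \Phi_i/\sigma^2\}=\sigma^{-1}e^{-|a_i|}.
\end{equation}
The entries of $K_w$ are at most $\lambda$, so $Z_i\ge1/\lambda$. With \eqref{eq:tent}, this gives $|a_i|\le L$. Substituting \eqref{eq:tent} into Lemma~\ref{lem:progress} and taking logarithms, we obtain
\begin{equation}\label{eq:recurrence}
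 \lambda(a_{i-1}-a_i)\ge(g+|a_{i-1}|)+(g+|a_i|).
\end{equation}
In particular, $a_i<a_{i-1}$.

Define $F(a)=\operatorname{sign}(a)\log(1+|a|/g)$. We claim that $F(a_{i-1})-F(a_i)\ge\log(1/\beta)$. There are three cases.
\begin{itemize}
\item If $a_i\ge0$, then \eqref{eq:recurrence} rearranges to $(\lambda-1)(g+a_{i-1})\ge(\lambda+1)(g+a_i)$.
\item If $a_{i-1}\le0$, then it rearranges to $(\lambda-1)(g+|a_i|)\ge(\lambda+1)(g+|a_{i-1}|)$.
\item If $a_{i-1}>0>a_i$, then it gives $|a_{i-1}|+|a_i|\ge2g/(\lambda-1)$. Hence
\[
 (1+|a_{i-1}|/g)(1+|a_i|/g)\ge1+2/(\lambda-1)=1/\beta .
\]
\end{itemize}
Each case gives the claim. Summing over the $R$ rounds,
\[
 R\log(1/\beta)\le2\log(1+L/g)<2\log\left(1+\frac1{\gamma_R-1}\right)=R\log(1/\beta),
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that all calls meet their guarantees, and let $j\le R$ be the first index with $\mu_j=0$. Repeated use of Lemma~\ref{lem:solve} gives
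\[
 K_w\mathbf e_s=z+\sum_{i=0}^{j}K_w(r_i-\mu_i).
\]
By Lemma~\ref{lem:trim}(1) and the choice of $J$, the sum lies entrywise between $0$ and $15(R+1)\lambda J^2\tau\le\eps$. Thus $0\le\pi_s^w-D_wz\le\eps\mathbf d^w$. The weighted degrees on $\supp z$ are known from the queries.

The inequality $y\le K\mu_{i-1}$ always holds, so Lemma~\ref{lem:basic}(2) gives $\vol(H_i)\le N$ on every execution. There are at most $RN$ queries in total. Minimality of $J$ gives $1/\tau=O(R\log^2(1/\eps)/\eps)$. Since $\gamma_R\le1+\lambda$, it follows that $RN=\Ot(\eps^{-\gamma_R})$.

Finally, a solve on $H_i$ adds at most $\vol(H_i)$ vertices to the support of the residual. All supports thus have size at most $1+RN$. Since $1/\tau\le N$, each round takes $\Ot(N^{1+o(1)})$ expected time by Lemmas~\ref{lem:spread} and~\ref{lem:trim}.
\end{proof}

\section{Proofs of the discovery and trimming guarantees}\label{sec:proofs}

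\subsection{Proof of Lemma~\ref{lem:spread}}

Lemma~\ref{lem:lxyz} is stated for a single seed. We reduce to it by sampling seeds at several accuracies, following the multiscale sampling idea of Borgs, Brautbar, Chayes, and Teng~\cite{BBCT14}.

\begin{proof}
If $\mu=0$, return $0$. Otherwise scale so that $\norm\mu_1=1$. Put $I=\lceil\log_2(2/\eta)\rceil$ and $\eta_j=2^{j-1}\eta$, so that $\eta_{I-1}<1\le\eta_I$. For each $0\le j<I$, draw
\[
 n_j=\bigl\lceil2^{j+1}I\log(1/(\eta\eps^2))\bigr\rceil
\]
independent seeds $u$ from $\mu$, and run $\proc{Heavy}(u,\eta_j)$ for each. Let $U$ be the union of the returned sets. Return the first component $y$ of $\proc{Solve}_{\one}(U,\mu)$, the solve with unit weights. Lemma~\ref{lem:solve} gives $0\le y\le K\mu$.

Suppose $(K\mu)_v>\eta$. The entries of $K$ are at most $1$, so
\[
 \eta<\sum_u\mu_uK(u,v)\le\frac\eta2+\sum_{j=0}^{I-1}2\eta_j\,\mu\{u:K(u,v)>\eta_j\}.
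\]
For some $j$, the set on the right therefore has $\mu$-mass at least $1/(2^{j+1}I)$. The probability that all $n_j$ seeds miss it is at most $\eta\eps^2$. If one of them hits it, then $v\in U$. There are at most $1/\eta$ such vertices $v$, so $U$ contains all of them with probability at least $1-\eps^2$. In that event Lemma~\ref{lem:solve} gives $K\mu-y\le\eta$.

We have $\sum_jn_j/\eta_j=\Ot(1/\eta)$. This bounds $\vol(U)$ by $\Ot(1/\eta)$, and the expected time of all calls to \proc{Heavy} by $\Ot(\eta^{-1-o(1)})$. Sampling uses a table of prefix sums of $\mu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trim}}

We first show that a residual whose unweighted potential is small everywhere is harmless for all admissible weights. Here the loss is only logarithmic, in contrast with the power lost in Lemma~\ref{lem:angle}. The proof is a level-set iteration in the style of Stampacchia~\cite{Sta65}.

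\begin{lemma}\label{lem:light}
Let $\nu\ge0$ satisfy $\norm\nu_1\le1$ and $K\nu\le\theta$, where $\theta\ge2^{-J}$. Then $K_w\nu\le(2J+1)\lambda\theta$.
\end{lemma}
\begin{proof}
Let $\nu_j$ be the restriction of $\nu$ to $\{v:(K_w\nu)_v>2j\lambda\theta\}$. The maximum principle gives
\[
 K_w(\nu-\nu_j)\le2j\lambda\theta\quad\text{on }V.
\]
Hence $K_w\nu_j\ge2\lambda\theta$ on $\supp\nu_{j+1}$, and
\[
 2\lambda\theta\norm{\nu_{j+1}}_1\le\nu_j^\T K_w\nu_j\le\lambda\,\nu_j^\T K\nu_j\le\lambda\theta\norm{\nu_j}_1 .
\]
It follows that $\norm{\nu_J}_1\le2^{-J}\le\theta$. Therefore $K_w\nu=K_w(\nu-\nu_J)+K_w\nu_J\le2J\lambda\theta+\lambda\theta$.
\end{proof}

\begin{algorithm}[H]
\caption{\proc{Trim}: discard harmless residual}
\small
$y\leftarrow\proc{Spread}(r,\tau)$\;
For $0\le j\le J$, let $r^{(j)}$ be the restriction of $r$ to $\{v:y_v\ge3j\tau\}$\;
\For{$j=0,\dots,J-1$}{
 \lIf{$\norm{r^{(j+1)}}_1\ge\frac12\norm{r^{(j)}}_1$}{\Return $r^{(j)}$}
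}
\Return $0$\;
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
The time bound and $0\le\mu\le r$ are immediate. Assume that \proc{Spread} succeeds, so that $0\le K r-y\le\tau$. On the support of $r-r^{(j)}$ we have $Kr\le(3j+1)\tau$. The maximum principle therefore gives
\begin{equation}\label{eq:low}
 K(r-r^{(j)})\le(3j+1)\tau\quad\text{on }V.
\end{equation}

Suppose first that the loop returns $\mu=r^{(j)}$. On $\supp r^{(j+1)}$ we have $Kr\ge3(j+1)\tau$, so \eqref{eq:low} gives $K\mu\ge2\tau$ there. Hence
\[
 \mu^\T K\mu\ge2\tau\norm{r^{(j+1)}}_1\ge\tau\norm\mu_1 ,
\]
and (2) follows from $K_w\succeq\lambda^{-1}K$.

Otherwise $\mu=0$ and (2) is trivial. In this case the mass has halved $J$ times, so $\norm{r^{(J)}}_1\le\tau$ and $Kr^{(J)}\le\tau$.

In both cases, \eqref{eq:low} gives $K(r-\mu)\le(3J+2)\tau$. By Lemma~\ref{lem:light},
\[
 K_w(r-\mu)\le(2J+1)(3J+2)\lambda\tau\le15\lambda J^2\tau .\qedhere
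\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

Both instances are binary trees rooted at $s$, with weights in $\{\lambda,1/\lambda\}$. As in lower bounds for pointer chasing~\cite{NW93}, we follow a hidden ray and show that it stays ahead of the queries. By fixing the algorithm's random choices, it suffices to show that every deterministic algorithm fails with probability greater than $1/3$ on random weights.

We compute potentials on the infinite binary tree. There $M_wf=\mathbf e_s$ has a unique bounded solution, because $(1-\alpha)D_w^{-1}A_w$ is a contraction in the supremum norm. This solution gives $K_w(s,v)=\alpha f_v$. The actual instance is the tree truncated at a depth that the walk reaches with probability at most $\eps$, and that exceeds all depths used below. Truncation changes each PPR value above the leaves by at most $\eps$. All weighted degrees are at most $3\lambda$. Consequently, if two weightings give PPR values that differ by more than $(6\lambda+2)\eps$ at such a vertex of the infinite tree, no output is correct for both.

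A query \emph{touches} a vertex $u$ if its edge lies in the subtree rooted at $u$. Let $Q_i$ be the number of queries in round $i$, so that $\sum_iQ_i\le Q$. A query touches at most one vertex at each depth.

\subsection{Proof of Theorem~\ref{thm:lower}(1)}

Every vertex has an independent fair bit. The bit chooses which child edge has weight $\lambda$, and the other child edge has weight $1/\lambda$. Define
\[
 \varphi(v)=\prod_{e\text{ on the path from }s\text{ to }v}\frac{w_e}{w_e+1}.
\]
The two factors below each vertex sum to $1$, so $\varphi$ is a probability distribution on each level. Put $n=\log_2(1/\eps)$.

\begin{lemma}\label{lem:tree}
There is $\alpha=\Theta(1/n)$ with the following property. If $u$ has depth at most $n/h$ and $\varphi(u)\ge2^{\sqrt n}\eps$, then no output is correct both before and after flipping the bit at $u$.
\end{lemma}
\begin{proof}
Sums over $\omega$ range over $\{\lambda,1/\lambda\}$. Put $\Lambda=\lambda+1/\lambda$, $C=1+1/n$ and $S(C)=\sum_\omega\omega/(\omega+C)$. Define $\alpha$ by
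\[
 (1-\alpha)^2=\frac{\Lambda-C}{\sum_\omega\omega^2/(\omega+C)}
 =1-\frac{C(1-S(C))}{\Lambda-CS(C)} .
\]
Since $S(1)=1$, $S'(1)<0$ and $\Lambda>2$, we have $\alpha=\Theta(1/n)$. Set
\[
 \xi_\omega=\frac{(1-\alpha)\omega}{\omega+C},\qquad
 f_v=\frac1C\prod_{e\text{ on the path from }s\text{ to }v}\xi_{w_e}.
\]
The two child edges of $v$ contribute $\bigl(\Lambda-(1-\alpha)\sum_\omega\omega\xi_\omega\bigr)f_v=Cf_v$ to $(M_wf)_v$. A parent edge of weight $\omega$ contributes $\bigl(\omega-(1-\alpha)\omega/\xi_\omega\bigr)f_v=-Cf_v$. Hence $M_wf=\mathbf e_s$.

Since $\xi_\omega=(1-O(1/n))\,\omega/(\omega+1)$, we get $K_w(s,u)=\Theta(\varphi(u)/n)$ at depths up to $n/h$. The PPR value of the left child of $u$ is $(\omega+\Lambda)\xi_\omega K_w(s,u)$, where $\omega$ is the weight of its parent edge. The flip preserves $K_w(s,u)$ and changes this value by $\Omega(\varphi(u)/n)$. For small $\eps$, this exceeds $(6\lambda+2)\eps$.
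\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
Given the weights, draw a ray $X_0=s,X_1,\dots$ that follows a child edge $e$ with probability $w_e/(w_e+1)$. Then $\Pr[X_j=v\mid w]=\varphi(v)$. The increments of $\log_2(1/\varphi(X_j))$ are independent and bounded, with mean $h$. By Kolmogorov's maximal inequality, there is a constant $c$ such that, with probability at least $0.9$,
\begin{equation}\label{eq:typical}
 \bigl|\log_2(1/\varphi(X_j))-hj\bigr|\le c\sqrt n\qquad\text{for all }j\le n/h .
\end{equation}
Put
\[
 \ell=\left\lfloor\frac{n-(c+1)\sqrt n}{h}\right\rfloor,\qquad
 b=\log_2(10Q)+c\sqrt n,\qquad
 \ell_0=0,\qquad\ell_i=\lceil\rho\,\ell_{i-1}+b\rceil .
\]
The sequence $\ell_i$ is nondecreasing, and $\ell_i\le(b+1)(1-\rho^i)/h$. We show that the algorithm fails with probability at least $0.4$ if $\ell_R\le\ell$.

Let $\mathcal F_i$ be the event that all of the following hold: $X_{\ell_{i-1}}$ is untouched before round $i$; $\varphi(X_{\ell_{i-1}})\le2^{-h\ell_{i-1}+c\sqrt n}$; and $X_{\ell_i}$ is touched in round $i$.

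Fix $v$ at depth $\ell_i$, and let $u$ be its ancestor at depth $\ell_{i-1}$. Let $\mathcal E_v$ be the event that these three conditions hold with $u,v$ in place of $X_{\ell_{i-1}},X_{\ell_i}$. Both $\mathcal E_v$ and $\varphi(u)$ are determined by the bits outside the subtree of $u$, since the algorithm chooses the queries of round $i$ before seeing their answers. The ratio $\varphi(v)/\varphi(u)$ depends only on the bits inside that subtree, and has mean $2^{\ell_{i-1}-\ell_i}$. Therefore
\[
 \Pr[\mathcal F_i]=\sum_v\mathbb E\bigl[\varphi(v)\one_{\mathcal E_v}\bigr]
 \le2^{\rho\ell_{i-1}-\ell_i+c\sqrt n}\sum_v\Pr[\mathcal E_v]
 \le\frac{\mathbb E[Q_i]}{10Q}.
\]
These probabilities sum to at most $0.1$. Thus, with probability at least $0.8$, \eqref{eq:typical} holds and no $\mathcal F_i$ occurs. In that event, induction shows that $X_{\ell_i}$ is untouched after round $i$ for every $i$. In particular, $X_\ell$ is never touched, and $\varphi(X_\ell)\ge2^{\sqrt n}\eps$.

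So at least a $0.8$ fraction of the weightings have a vertex $u$ at depth $\ell$ that is never touched and satisfies $\varphi(u)\ge2^{\sqrt n}\eps$. Flip the bit at the leftmost such vertex. This changes neither the answers to the queries nor $\varphi$ at depth $\ell$. It therefore pairs off these weightings, with the same output on both members of a pair. By Lemma~\ref{lem:tree}, the algorithm fails on at least one member of each pair.

A correct algorithm must consequently have $\ell_R>\ell$. This gives $(b+1)(1-\rho^R)\ge n-O(\sqrt n)$. Since $1-\rho^R\ge h$, we conclude that
\[
 \log_2Q\ge\frac{n}{1-\rho^R}-O(\sqrt n).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(2)}

\begin{proof}
Choose a uniformly random ray $X_0=s,X_1,\dots$. Give its edges weight $\lambda$ and all other edges weight $1/\lambda$. Let $\zeta\in(0,1/2)$ and $\xi\in(0,1)$ solve
\[
 3=(1-\alpha)(1/\zeta+2\zeta),\qquad
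 2\lambda+1/\lambda=(1-\alpha)(\lambda/\xi+\lambda\xi+\zeta/\lambda).
\]
Consider the function that equals $1$ at $s$, is multiplied by $\xi$ along each edge of the ray, and is multiplied by $\zeta$ down every other edge. The two equations say that $M_w$ annihilates it off the ray and on the ray, respectively, except at $s$. At $s$ the value is a positive constant. Thus $K_w(s,X_j)=c\,\xi^j$, where $c>0$ depends only on $\alpha$ and $\lambda$.

As $\alpha\to0$, we have $\zeta\to1/2$ and $\xi+1/\xi-2\to1/(2\lambda^2)<1/2$. Also, $\xi+1/\xi-2>\log^2\xi$ for $0<\xi<1$. Hence a sufficiently small constant $\alpha$ gives
\[
 \xi>1/2>\zeta,\qquad \log(1/\xi)\le\frac1{\sqrt2\,\lambda}.
\]
The PPR value of the left child of $X_j$ is $(2\lambda+1/\lambda)\xi K_w(s,X_j)$ if that child is on the ray, and $(3/\lambda)\zeta K_w(s,X_j)$ otherwise. These values differ by $\Omega(\xi^j)$. So there is a depth $\ell\ge\sqrt2\,\lambda\log(1/\eps)-O(1)$ at which a correct output, together with $X_\ell$, determines $X_{\ell+1}$.

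Put $b=\lceil\log_2(10Q)\rceil$ and suppose that $Rb\le\ell$. Condition on $X_{(i-1)b}$ and on its being untouched before round $i$. The queries of round $i$ are then fixed, while $X_{ib}$ is uniform among $2^b$ descendants. So the probability that $X_{(i-1)b}$ is untouched before round $i$ and $X_{ib}$ is touched in round $i$ is at most $2^{-b}\,\mathbb E[Q_i]$. Summing over rounds, $X_\ell$ is never touched with probability at least $0.9$. In that event $X_{\ell+1}$ is a uniformly random child given $X_\ell$ and the output. The algorithm therefore fails with probability at least $0.45$.

A correct algorithm must have $Rb>\ell$, and hence
\[
 Q\ge2^{\ell/R}/20=\Omega\bigl(\eps^{-(\sqrt2\log2)\lambda/R}\bigr).
\]
Since $\sqrt2\log2>0.98$, this proves the claim.
\end{proof}

\end{document}
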